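# Stationary Kernels of ReLU Networks Are Thin: A Sharp Dimension Law for Learned Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Train a two-layer ReLU network of any width, possibly infinite, on Gaussian inputs in $\mathbb R^d$ until it is stationary. Dou and Liang showed that the outcome is a projection onto the RKHS of a kernel that the network has learned. How many directions does this kernel use? How does its spectrum depend on the target? We answer both questions when the target is an arbitrary teacher network plus an isotropic Gaussian field of smoothness $s<d/2+1$. First, almost surely, the neurons of every stationary point, with or without weight decay, lie on a set of Minkowski dimension at most $D=(s+d/2-2)_+$. For a random infinitely wide teacher, this is half the dimension of the sphere. Second, $D$ and the resulting eigenvalue exponents are sharp, even for global minimizers of the regularized risk. Third, the concentration is already present after finite training time and with finitely many samples. It is caused by the gap between the two kernels of Dou and Liang.

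## 1 Introduction

A fixed kernel method spreads its features over all directions, whereas a neural network can move them. Dou and Liang (2021) describe this difference through two kernels of the trained network, the feature kernel $H_\infty$ and the gradient descent kernel $K_\infty$. At stationarity the network is the projection of the target onto the RKHS of $H_\infty$. Its residual lies in $\mathrm{Ker}(K_\infty)$, which can be smaller than $\mathrm{Ker}(H_\infty)$.

They remark that universality of the infinite-width kernel depends on the target, and they observe numerically that the spectrum does too. This suggests a question.

> How large is the set of directions used by a stationary kernel, and which property of the target determines its size?

It also suggests a test of their second theorem.

> Does membership of the residual in the smaller null space force any structure on the learned representation?

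Neurons are known to concentrate in two situations. The first is a finite sample. There the number of directions is bounded through the number of activation patterns, for small initializations (Maennel et al., 2018), for regularized minimizers (de Dios and Bruna, 2020; Del Grande et al., 2026), and for noisy gradient descent (Liang et al., 2026). These bounds diverge with the sample size. The second is a target that depends on few coordinates, where weight decay draws neurons to the relevant subspace (Mousavi-Hosseini et al., 2023). In the opposite direction, Chizat et al. (2026) prove local convergence to diffuse solutions for sufficiently regular targets. None of these results constrains the population kernel for a rough target without special directions. We show that roughness alone forces concentration, and we find the exponent.

The closest mathematical precedent is Angel et al. (2018), who bound the dimension of sets on which fractional Brownian motion has bounded variation. Our counting across scales is of the same kind as theirs. We combine it with Yomdin's quantitative transversality method (Yomdin and Comte, 2004). Random targets have also been used to study finite analytic networks (Benning, 2025, Ch. 8). Our lower bounds are support stability results in the spirit of Duval and Peyré (2015), for fractal and continuous supports.

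### 1.1 Problem Formulation

Let $\mathbf x\sim N(0,I_d)$ with $d\ge2$, and let $\sigma(t)=\max(t,0)$. We use the balanced parametrization of Dou and Liang. A network is a pair of finite measures $\rho_\pm$ on $\mathbb R^d$ with finite second moments, and $|\rho|=\rho_++\rho_-$.

Let $\nu_\pm$ be the image of $\|\Theta\|^2\rho_\pm$ under $\Theta\mapsto\theta=\Theta/\|\Theta\|$. Put $\nu=\nu_+-\nu_-$ and $|\nu|=\nu_++\nu_-$. The network function, its norm and its set of directions are
$$f_\nu(x)=\int\sigma(x^T\theta)\,\nu(d\theta),\qquad B=|\nu|(\mathbb S^{d-1}),\qquad S=\operatorname{supp}|\nu|.$$
The two kernels are
$$H(x,\tilde x)=\int\|\Theta\|^2\sigma(x^T\Theta)\sigma(\tilde x^T\Theta)\,d|\rho|,$$
$$K(x,\tilde x)=\int\big(\|\Theta\|^2x^T\tilde x\,\mathbb 1_{x^T\Theta\ge0}\mathbb 1_{\tilde x^T\Theta\ge0}+\sigma(x^T\Theta)\sigma(\tilde x^T\Theta)\big)\,d|\rho|.$$
Statements about $H$ assume a finite fourth moment.

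**Training.** The objective is $J=\frac12\mathbf E(f_*-f_\nu)^2+\lambda B$, with weight decay $\lambda\ge0$. On the sphere, define
$$F(\theta)=\mathbf E[(f_*-f_\nu)(\mathbf x)\,\sigma(\mathbf x^T\theta)].$$
Gradient flow on both layers moves a neuron of sign $\pm$ by
$$\dot\Theta=\|\Theta\|\big[(\pm F(\theta)-\lambda)\theta\pm\nabla F(\theta)\big],\tag{1.1}$$
where $\nabla$ is the spherical gradient. The network is *stationary* if
$$F=\pm\lambda\quad\text{and}\quad\nabla F=0\qquad\text{on }\operatorname{supp}\nu_\pm.\tag{1.2}$$
For $\lambda=0$, the first equation says that the residual is in $\mathrm{Ker}(H)$. The two together say that it is in $\mathrm{Ker}(K)$.

**Targets.** We take $f_*=f_{\nu_*}+Z$. The teacher $\nu_*$ is any finite signed measure, and
$$Z(x)=\|x\|\sum_{\ell,m}z_\ell\,\xi_{\ell m}Y_{\ell m}(x/\|x\|).$$
The $Y_{\ell m}$ are orthonormal spherical harmonics and the $\xi_{\ell m}$ are independent standard Gaussians. We assume $0\le z_\ell\lesssim(1+\ell)^{-s-(d-1)/2}$, with a matching lower bound for even $\ell$. Thus $Z$ is a Matérn-type field of smoothness $s$ and arbitrary amplitude. Throughout, $0<s<d/2+1$.

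## 2 Preliminaries and Summary

### 2.1 Notations

Put
$$p=d-1,\qquad\tau=\tfrac{p+3}2,\qquad h=s+\tau,\qquad D=(h-3)_+=(s+\tfrac d2-2)_+.$$
Then $2<h<2\tau$ and $D<p$. We write $[\theta]$ for a unit point mass and $\|\xi\|$ for total variation. The space $C^b$ is the Hölder space. The $j$th eigenvalue of a kernel on $L^2(N(0,I_d))$ is $\mathrm{eig}_j$. Constants may depend on $d$, on the law of $Z$ and on fixed exponents.

### 2.2 Preliminaries

Let $(Tf)(\theta)=\mathbf E[f(\mathbf x)\sigma(\mathbf x^T\theta)]$ and $G\nu=Tf_\nu$. With $W=TZ$, we have
$$F=W+G(\nu_*-\nu).$$
We use four known facts.

**(F1)** The operator $T$ maps $\|x\|Y_{\ell m}$ to a multiple of $Y_{\ell m}$. The multiplier vanishes for odd $\ell\ge3$. For even $\ell$ its modulus is proportional to $|\Gamma(\frac{\ell-1}2)|/\Gamma(\frac{\ell+d+1}2)\asymp(1+\ell)^{-\tau}$ (Bach, 2017). The multipliers of $G$ are proportional to the squares of those of $T$.

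**(F2)** The kernel of $G$ is $g(\theta,\theta')=\frac1{2\pi}(\sin\phi+(\pi-\phi)\cos\phi)$, where $\phi=\operatorname{dist}(\theta,\theta')$ (Cho and Saul, 2009). Its odd part is $\theta^T\theta'/4$. It is smooth away from $\theta'=\pm\theta$. Near those points it is a smooth function plus a smooth positive multiple of $\operatorname{dist}(\theta,\pm\theta')^3$.

**(F3)** By (F1), $W=W_e+w^T\theta$, where $W_e$ is even and $w$ is an independent Gaussian vector. The series for $W$ converges almost surely in $C^b$ for every $b<h$. The Cameron–Martin space of $W_e$ is the even part of the Sobolev space of order $h+p/2$. In particular, $W_e$ lies with positive probability in any $C^b$ neighborhood of any smooth even function (Bogachev, 1998, Ch. 3).

**(F4)** A semialgebraic set of dimension at most $p$ inside a ball of radius $R$ has an $\varepsilon$-net of size at most $C(R/\varepsilon)^p$, for $\varepsilon\le R$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials (Yomdin and Comte, 2004, Ch. 5).

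### 2.3 Organization and Summary

**Table 1.** Fixed and stationary kernels. The first row is from Bach (2017) and Bietti and Mairal (2019).

| | dimension of $S$ | $\mathrm{eig}_j(H)$ | $\mathrm{eig}_j(K)$ |
|---|---|---|---|
| isotropic initialization | $p$ | $\asymp j^{-1-3/p}$ | $\asymp j^{-1-1/p}$ |
| stationary, $D>0$ | $\le D$ | $\le j^{-1-3/D+o(1)}$ | $\le j^{-1-1/D+o(1)}$ |
| stationary, $D=0$ | $0$ | faster than any power | faster than any power |

**Every stationary kernel is thin.** Theorem 3.1 and Corollary 3.1 give the last two rows of the table.

**The exponent is exact.** Theorem 3.2 shows that no entry in the middle row can be improved.

**Finite time and finite samples.** Section 4 gives versions for both. Section 5 states the technical lemmas, and Section 6 and the Appendix contain the proofs.

## 3 Main Results: Dimension of the Adaptive Representation

### 3.1 Stationary Kernels Are Thin

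The first theorem bounds the set where (1.2) holds approximately. It applies to every network, trained or not.

**Theorem 3.1 (Covering).** Almost surely, for every $a>D$ there is $C=C(Z,a)<\infty$ with the following property. For every finite signed measure $\xi$, every $c\in\mathbb R$ and every $r\in(0,1]$, the function $F=W+G\xi$ is such that
$$\{\theta:\ |F(\theta)-c|\le r^{a+3},\ |\nabla F(\theta)|\le r^{a+2}\}\tag{3.1}$$
is covered by $C(1+\|\xi\|)\,r^{-a}$ balls of radius $r$.

**Corollary 3.1 (Dimension and spectrum).** Almost surely, the following holds simultaneously for all teachers, all $\lambda\ge0$, all stationary networks and all $a>D$.

1. For $r\le1$, the set $S$ is covered by $C(Z,a)(1+\|\nu_*\|+B)\,r^{-a}$ balls of radius $r$. Hence its upper Minkowski dimension is at most $D$.
2. $\mathrm{eig}_j(H)=O(j^{-1-3/a})$ and $\mathrm{eig}_j(K)=O(j^{-1-1/a})$.

**Remark 3.1.** The projection property alone does not imply this. Let $\nu_*=0$ and $\lambda=0$, and spread $\nu_+=\nu_-$ over the zero set of $W$. Then $f_\nu=0$ is the projection of $f_*$ onto the RKHS of $H$. When $W$ changes sign, its zero set has dimension at least $d-2$. This exceeds $D$ if $d\ge3$ and $s<d/2$.

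The proof shows what the smaller null space adds. A neuron has $p$ free coordinates, and $\mathrm{Ker}(H)$ imposes one equation on it. The space $\mathrm{Ker}(K)$ imposes $p+1$. The surplus equation must be met by adjusting weights, and at fine scales a network of finite norm has enough weight for this in only a few places.

### 3.2 Sharpness

**Theorem 3.2 (Sharpness).** Let $D>0$ and $\lambda\ge0$.

1. Let $0<a<D$, and let $b\in(a+3,D+3)$ be a non-integer. There are a teacher $\nu_*$ and $\varepsilon_*>0$ such that, whenever $\|W\|_{C^b}\le\varepsilon_*$, some stationary network has
$$\dim_{\rm Hausdorff}S\ge a,\qquad \mathrm{eig}_j(H)\gtrsim j^{-b/a},\qquad \mathrm{eig}_j(K)\gtrsim j^{-(b-2)/a}.$$
2. Let $\nu_*=0$, and let $k$ be an integer with $1\le k<D$. With positive probability, some stationary network has $S$ equal to a $k$-dimensional submanifold.

If $\lambda>0$, these networks are global minimizers of $J$.

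**Remark 3.2.** The event in part 1 has positive probability, and its probability tends to one as the amplitude of $Z$ tends to zero. Letting $a\uparrow D$ matches all three exponents in Table 1. Part 2 shows that the integer dimensions need no help from a teacher.

We do not know whether non-integer dimensions occur when $\nu_*=0$. We also make no claim about which stationary point is reached from a given initialization.

## 4 Implications of the Dimension Law

**Example: a random wide teacher.** A randomly initialized wide network converges to the Gaussian field with covariance $\mathbf E_\Theta[\sigma(x^T\Theta)\sigma(\tilde x^T\Theta)]$. By (F1) this field has $s=3/2$, so
$$D=\frac{d-1}2.$$
The teacher uses all directions equally, yet every stationary student uses a set of at most half the dimension of the sphere. Every positive integer dimension below one half of $d-1$ occurs with positive probability.

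**Connections to universality.** By Corollary 3.1, $S\cup-S$ misses an open set. By (F1), every smooth even function supported in that set equals $T\Delta$ for an even $\Delta$ in the initial RKHS. Such a $\Delta$ lies in $\mathrm{Ker}(K)$. So both stationary kernels lose an infinite-dimensional part of what the initial kernel represents.

The restriction on $s$ is needed. For $s>d/2+1$, almost surely $W=G\xi$ for a finite measure $\xi$. Then $F\equiv0$ is attained by a network with full support.

**Finite training time.** No convergence assumption is needed to see concentration.

**Proposition 4.1.** Let $\lambda>0$ and $a>D$. Run (1.1) at any width, from any initialization with objective value $J_0$. For every $r\le1$ there are sets $U_t$, each covered by $C(Z,a)(1+\|\nu_*\|+J_0/\lambda)\,r^{-a}$ balls of radius $r$, such that
$$\int_0^\infty|\nu_t|(\mathbb S^{d-1}\setminus U_t)\,dt\le J_0\,r^{-2a-6}.$$

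**Finite samples.** Given $f_*$, draw $n$ independent pairs with $\mathbf E[\mathbf y|\mathbf x]=f_*(\mathbf x)$ and $\mathbf E[\mathbf y^2\|\mathbf x\|^2]<\infty$. Call a network *empirically stationary* if, for $\nu_\pm$-almost every $\theta$,
$$\frac1n\sum_i(y_i-f_\nu(x_i))\,c_i\,x_i=\pm\lambda\theta\qquad\text{for some }c_i\in\partial\sigma(x_i^T\theta).$$

**Proposition 4.2.** There are random variables $\epsilon_n=O_P(n^{-1/2})$ such that every empirically stationary network satisfies the covering bound of Corollary 3.1 at all scales $r\le1$ with $r^{a+3}\ge(1+B)\epsilon_n$.

At a given resolution and norm, this count does not grow with $n$.

## 5 Contact Sets and Their Stability

### 5.1 Contacts Between the Field and a Polynomial

Cover the sphere by finitely many smooth images of $Q=[0,1]^p$, each inside an open hemisphere, and work in one such chart. For a dyadic cube $I\subset Q$ with side $r$ and center $z$, define
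$$m(I)=\int\big(1+\operatorname{dist}(y,\{\pm z\})/r\big)^{-p-1}\,|\xi|(dy).$$
For cubes of a fixed side $r$,
$$\sum_I m(I)\lesssim\|\xi\|,\qquad\text{and}\qquad\|\xi\|\lesssim r^{-p-1}m(I)\ \text{ for each }I.\tag{5.1}$$

**Lemma 5.1.** There is a polynomial $q$ of degree at most $p+3$ such that $|G\xi-q|+r|\nabla(G\xi-q)|\le C_1r^3m(I)$ on $I$.

**Lemma 5.2 (Few contacts).** Let $b>h$. For every sufficiently small $\eta>0$ there is $N$ such that, almost surely, the following holds for all small dyadic $r$. Let $I$ be a dyadic cube of side $r$. Let $q$ be a polynomial of degree at most $p+3$ with $\sup_I|q|\le r^{-p-2}$. Then
$$\{z\in I:\ |W-q|+r|\nabla(W-q)|\le3r^b\}$$
does not contain $N$ points at mutual distance at least $r^{1+\eta}$.

### 5.2 Neurons Accumulating on a Fractal

Identify even functions and measures with functions and measures on $M=\mathbb S^{d-1}/\pm$. Fix $a,b$ as in Theorem 3.2(1), so that $0<2\tau-b<p-a$.

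Let $A\subset M$ be a smoothly embedded product of self-similar Cantor sets, of dimension $a$. Its $r$-neighborhood has volume $\asymp r^{p-a}$. The part of that neighborhood inside a ball of radius $R\ge r$ has volume $\lesssim R^ar^{p-a}$.

For small $\kappa,\varepsilon>0$, define the $\kappa$-Lipschitz spacing function
$$\delta(x)=\kappa\max(\operatorname{dist}(x,A),\varepsilon).$$
Uniformly in $\kappa$ and $\varepsilon$,
$$\int_{B(x,R)}\delta^{b-2\tau}\lesssim R^p\,\delta(x)^{b-2\tau}.\tag{5.2}$$
Indeed, if $R\le\delta(x)/(2\kappa)$, then $\delta\asymp\delta(x)$ on the ball. Otherwise, summing over dyadic distances to $A$ bounds the integral by $CR^p(\kappa R)^{b-2\tau}$.

Choose a maximal family of disjoint balls $B(\theta_j,\delta_j/2)$, where $\delta_j=\delta(\theta_j)$. The family is finite, and the balls $B(\theta_j,2\delta_j)$ cover $M$. Put
$$\nu_0=\sum_ja_j[\theta_j],\qquad a_j=\delta_j^{b-3}\asymp\int_{B(\theta_j,\delta_j/2)}\delta^{b-2\tau}.\tag{5.3}$$
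For fixed $\kappa$, the mass of $\nu_0$ is bounded uniformly in $\varepsilon$.

**Lemma 5.3 (Stability).** There are $\kappa>0$ and $C$, independent of $\varepsilon$, with the following property. Let $0<\eta\le1/10$, $\|\varphi\|_{C^b}\le\eta$ and $\operatorname{dist}(\theta_j',\theta_j)\le\eta\delta_j$. Suppose that
$$e=\varphi+G\Big(\nu_0-\sum_j\alpha_j[\theta_j']\Big)$$
satisfies $|e(\theta_j')|\le\eta\delta_j^b$ for all $j$. Then
$$|\alpha_j-a_j|\le C\sqrt\eta\,a_j,\qquad|\nabla^le|\le C\sqrt\eta\,\delta^{b-l}\quad(l=0,1,2).$$

Related estimates for surface splines on graded point sets appear in Hangelbroek (2012). Our proof uses the scaling method of Simon (1997). It also covers odd $d$, where $G^{-1}$ is nonlocal.

### 5.3 Neurons on a Submanifold

Let $k$ be as in Theorem 3.2(2). Fix $\alpha\in(0,1)$ with $b=k+3+\alpha<h$. Let $\Sigma$ be a smooth closed $k$-dimensional submanifold of an open hemisphere that spans $\mathbb R^d$ and has trivial normal bundle. A perturbed small $k$-sphere will do, since $k<p$. Take tubular coordinates $(x,v)\in\Sigma\times\mathbb R^{p-k}$, $|v|\le1$.

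For $u:\Sigma\to\mathbb R^{p-k}$ and $\beta:\Sigma\to\mathbb R$, put $X_u(x)=(x,u(x))$. Let $\nu_{u,\beta}$ be the image of $\beta\,dx$ under $X_u$, regarded as a measure on $M$.

**Lemma 5.4.** For $l=0,1$ and $\|u\|_{C^{b-1}}\le1/2$, the operator $\beta\mapsto(\nabla^lG\nu_{u,\beta})\circ X_u$ is bounded from $C^\alpha$ to $C^{b-1}$. In operator norm it differs from its value at $u=0$ by $O(\|u\|_{C^{b-1}})$.

## 6 Main Proofs

**Proof of Lemma 5.2.** Put $\varepsilon=r^{b-h}$ and $R=r^{-\eta}$, with $\eta<b-h$. Rescale $I$ to the unit cube and divide function values by $r^h$. This turns $W,q$ into $\tilde W,\tilde q$. Write $jv=(v,\nabla v)$.

By (F3), $W\in C^{h'}$ for some $h'>\max(2,h-\eta)$. So for all small $r$, Taylor's theorem gives a polynomial $\pi$ of degree at most $p+3$ with $\|\tilde W-\pi\|_{C^2}\le R$ and $\sup|\pi|\le r^{-h-1}$.

Suppose the conclusion fails at points $\zeta_1,\dots,\zeta_N$ of the unit cube. These points are $1/R$-separated. Round the coefficients of $\pi$ and $\tilde q$ to multiples of $\varepsilon$. Then
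$$\|\tilde W-\pi\|_{C^2}\le CR,\qquad|j(\tilde W-\tilde q)(\zeta_i)|\le C\varepsilon.$$
The triple $(I,\pi,\tilde q)$ now belongs to a deterministic family of size at most $r^{-C_2}$. The exponent $C_2$ does not depend on $N$.

Let $v=\pi-\tilde q$. The points $(\zeta_i,jv(\zeta_i))$ lie in
$$\{(\zeta,jv(\zeta)):\ \zeta\in[0,1]^p,\ |jv(\zeta)|\le CR\}.$$
By (F4), this set has an $\varepsilon$-net of size $C(R/\varepsilon)^p$, determined by the triple. Move each $\zeta_i$ to a corresponding net point $\zeta_i'$. This changes $jv$ by at most $\varepsilon$, and $j(\tilde W-\pi)$ by at most $CR\varepsilon$. Thus the $\zeta_i'$ are $1/(2R)$-separated, and
$$|j(\tilde W-\tilde q)(\zeta_i')|\le CR\varepsilon\qquad(i\le N).\tag{6.1}$$

Now fix a triple and $N$ separated net points. We claim that the Gaussian vector $(j\tilde W(\zeta_i'))_i\in\mathbb R^{N(p+1)}$ has covariance at least $c_NR^{-2h}$ times the identity.

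Let $y$ be a unit vector in $\mathbb R^{N(p+1)}$. Take $N$ disjoint smooth bumps on the sphere, of radius $\asymp r/R$ and amplitude $O(r^h)$, whose rescaled values and gradients at the $\zeta_i'$ form $y$. Add their antipodal copies. By (F3), the sum has Cameron–Martin norm at most $C_Nr^h(r/R)^{-h}=C_NR^h$. The standard deviation of a linear functional equals its norm on the Cameron–Martin space, so the claim follows.

Hence (6.1) has probability at most $C_N(R^{1+h}\varepsilon)^{N(p+1)}$. A union bound over triples and net points gives
$$C_N\,r^{-C_2}\big(\varepsilon R^{p+(1+h)(p+1)}\big)^N.$$
For small $\eta$, the bracket is at most $r^{(b-h)/2}$. For large $N$, the bound is then summable over dyadic $r$. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 3.1.** It suffices to treat rational $a$ and one chart. Choose $b>\max(h,3)$ and $\eta$ as in Lemma 5.2, such that $a'=b-3+\eta p$ satisfies $a'+\eta p<a$. Let
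$$E(r)=\{z\in Q:\ |F-c|\le r^b,\ |\nabla F|\le r^{b-1}\}.$$
Let $\mathcal N(r)$ count the dyadic cubes of side $r$ that meet $E(r)$. Below, $r\le r_0$, where the dyadic number $r_0$ depends on $Z$ and $a$ but not on $\xi$ or $c$.

Call $I$ *light* if $C_1r^3m(I)\le r^b$. By (5.1), at most $C\|\xi\|r^{3-b}$ cubes are not light.

Let $I$ be light and meet $E(r)$, and take $q$ from Lemma 5.1. By (5.1), $\|\xi\|\lesssim r^{-p-1}$. Also $|c|\le\|W\|_\infty+C\|\xi\|+1$. Hence $\sup_I|c-q|\le r^{-p-2}$. Lemma 5.2, applied to $c-q$, shows that $E(r)\cap I$ is covered by $N$ balls of radius $r^{1+\eta}$.

Let $r'$ be the dyadic number in $(r^{1+\eta}/2,r^{1+\eta}]$. A cube of side $r$ meets $O(r^{-\eta p})$ cubes of side $r'$. Since $E(r')\subset E(r)$,
$$\mathcal N(r')\le CN\,\mathcal N(r)+C\|\xi\|r^{-a'}.$$
Decrease $r_0$ until $CN+C\le r_0^{-\eta a'}$, and set $r_{i+1}=r_i'$. Induction gives
$$\mathcal N(r_i)\le r_0^{-p}(1+\|\xi\|)\,r_i^{-a'}.$$

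Finally, let $r_{i+1}<r\le r_i$. Within the chart, (3.1) is contained in $E(r_i)$, because the strict inequality $b<a+3$ absorbs the chart constants. Each cube of side $r_i$ is covered by $O(r_i^{-\eta p})$ balls of radius $r$. Since $r_i^{-a'-\eta p}\le r^{-a}$, this gives the bound. Scales $r>r_0$ only affect the constant. ∎

**Proof of Corollary 3.1.** Part 1 follows from Theorem 3.1 with $\xi=\nu_*-\nu$ and $c=\pm\lambda$.

For part 2, cover $S$ by $L=O(r^{-a})$ balls with centers $\theta_i$. Let $\mathcal V$ be the span of the $dL$ functions $x_l\mathbb 1_{x^T\theta_i\ge0}$. If $\operatorname{dist}(\theta,\theta_i)\le r$, the two half-spaces differ on a wedge of angle at most $r$. On that wedge $|x^T\theta|\le r\|x\|$. So the squared $L^2$ distance to $\mathcal V$ is $O(r^3)$ for $\sigma(x^T\theta)$, and $O(r)$ for $x_l\mathbb 1_{x^T\theta\ge0}$. Integrating over the neurons,
$$\sum_{j>dL}\mathrm{eig}_j(H)=O(r^3),\qquad\sum_{j>dL}\mathrm{eig}_j(K)=O(r).$$
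The claim follows because the eigenvalues decrease. ∎

**Proof of Proposition 4.1.** Along (1.1),
$$-\frac{dJ}{dt}=\sum_\pm\int\big(2(F\mp\lambda)^2+|\nabla F|^2\big)\,d\nu_{\pm,t}.$$
Hence $B\le J_0/\lambda$ at all times. Let $U_t$ be the union of the sets (3.1) for $c=\pm\lambda$. Outside $U_t$ the integrand is at least $r^{2a+6}$. Integrate in time. ∎

**Proof of Proposition 4.2.** We have $\mathbf E[(\mathbf y-f_\nu)\mathbf x\mathbb 1_{\mathbf x^T\theta>0}]=F(\theta)\theta+\nabla F(\theta)$. The classes $\{yx_l\mathbb 1_{x^T\theta>0}\}$ and $\{\sigma(x^T\theta')x_l\mathbb 1_{x^T\theta>0}\}$ are VC-subgraph with square-integrable envelopes. Their empirical means therefore converge uniformly at rate $O_P(n^{-1/2})$ (van der Vaart and Wellner, 1996, §2.14).

Almost surely, fewer than $d$ inputs lie on any hyperplane $x^T\theta=0$. They contribute at most $(1+B)\frac dn\max_i\|x_i\|(|y_i|+\|x_i\|)$, which is $(1+B)O_P(n^{-1/2})$.

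So $|F\mp\lambda|$ and $|\nabla F|$ are at most $(1+B)\epsilon_n$ on $\operatorname{supp}\nu_\pm$, with $\epsilon_n$ independent of the network. Apply Theorem 3.1. ∎

**Proof of Theorem 3.2.** *Reduction.* In each case we construct an even function $V$ and a constant $C_0$ with the following property. For every even $\varphi$ that is small enough in $C^b$, there is a positive even measure $\nu$ such that $F^\circ=V+\varphi-G\nu$ satisfies
$$-C_0\le F^\circ\le0,\qquad F^\circ=0\text{ on }\operatorname{supp}\nu,\qquad\int\theta\theta^Td\nu\succeq I/C_0.\tag{6.2}$$
In part 1, $V=G\xi$ for a finite measure $\xi$. In part 2, $V$ is smooth.

This suffices. Put $t=\lambda/C_0$ if $\lambda>0$, and $t=1$ otherwise.

- In part 1, choose the teacher with $G\nu_*=\lambda+tV$, and write $W_e=t\varphi$. The constant is $G$ applied to a uniform measure.
- In part 2, write $W_e=\lambda+t(V+\varphi)$. By (F3), $\varphi$ and $w$ are small with positive probability.

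By (F2) and the last condition in (6.2), a small $w$ satisfies $w^T\theta=tG((v^T\cdot)\,\nu)(\theta)$ for some $|v|\le1/2$. Take $\rho_+=t(1+v^T\theta)\nu$ on the unit sphere and $\rho_-=0$. This network has $F=\lambda+tF^\circ$. So $F$ attains its maximum $\lambda$ on $S$, and (1.2) holds.

If $\lambda>0$, then also $|F|\le\lambda$. Convexity shows that any other network $\nu'$ exceeds this objective value by at least $\lambda B'-\int F\,d\nu'\ge0$.

*Part 1.* Use the notation of Section 5.2, with $\kappa$ from Lemma 5.3. Let $B_j$ be the closed ball of radius $\delta_j/4$ about $\theta_j$. Take a partition of unity $\chi_j$, supported in $B(\theta_j,3\delta_j)$, equal to one on $B_j$, and with $|\nabla^l\chi_j|\lesssim\delta_j^{-l}$. For a small constant $\eta$, define
$$\Psi=\sum_j\chi_j\,\delta_j^{b-2}\operatorname{dist}(\cdot,\theta_j)^2,\qquad V_\varepsilon=G\nu_0-\Psi/\eta.$$
By (A.1) in the Appendix, $\|G^{-1}\Psi\|_{L^1}\lesssim\sum_j\delta_j^{b-3}$. So $V_\varepsilon=G\xi_\varepsilon$, with $\|\xi_\varepsilon\|$ bounded uniformly in $\varepsilon$.

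Let $\|\varphi\|_{C^b}\le\eta$, and consider positions with $\operatorname{dist}(\theta_j',\theta_j)\le\eta\delta_j$. By (F1), $G$ is strictly positive definite on $M$. So there are unique weights $\alpha_j$, continuous in the positions, for which the function $e$ of Lemma 5.3 satisfies $e(\theta_j')=\Psi(\theta_j')/\eta$. These values lie in $[0,\eta\delta_j^b]$, so the lemma applies. For small $\eta$ it has the following consequences for $F^\circ=e-\Psi/\eta$.

- The weights satisfy $a_j/2\le\alpha_j\le2a_j$.
- Outside $\bigcup_jB_j$ we have $\Psi\gtrsim\delta^b$, and hence $F^\circ<0$.
- On $B_j$ the function $F^\circ$ is strictly geodesically concave. It has a unique maximizer $\theta_j''$, which depends continuously on the positions.
- The inequality $F^\circ(\theta_j'')\ge F^\circ(\theta_j)$ and the bound on $\nabla e$ give $\operatorname{dist}(\theta_j'',\theta_j)\le C\eta^{3/2}\delta_j\le\eta\delta_j$.

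Brouwer's theorem gives positions with $\theta_j''=\theta_j'$ for all $j$. For $\nu_\varepsilon=\sum_j\alpha_j[\theta_j']$ we then have $F^\circ\le0$, with equality on the support.

Let $\varepsilon\to0$ along a sequence, chosen independently of $\varphi$, on which $\xi_\varepsilon\to\xi$ weakly. Put $V=G\xi$. For each $\varphi$, pass to a further subsequence on which $\nu_\varepsilon\to\nu$ weakly. The functions $F^\circ$ are uniformly bounded and converge uniformly. In the limit $F^\circ\le0$ and $\int F^\circ d\nu=0$. This gives the first two conditions in (6.2).

By (5.3), every ball of radius $C\kappa$ has mass bounded below. As $\kappa$ is small, this gives the third condition. Also by (5.3), $\nu_\varepsilon(B(x,r))\gtrsim r^p$ for $x\in A$ and $\varepsilon<r$. Hence $A\subset\operatorname{supp}\nu$, and the Hausdorff dimension is at least $a$.

It remains to bound the eigenvalues. For a small constant $c$, the shell $\{cr\le\operatorname{dist}(\cdot,A)\le r\}$ has volume $\asymp r^{p-a}$. So for small $\varepsilon$, the measure $\nu_\varepsilon$ has $\asymp r^{-a}$ atoms of mass $\gtrsim r^{b-3}$ at mutual distance $\gtrsim r$. The same is then true of $\nu$. Call these atoms $\vartheta_i$, and choose unit tangent vectors $v_i$ at them.

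By (F1), $\|f_\zeta\|_{L^2}$ dominates the Sobolev norm of order $-\tau$ of the even part of a distribution $\zeta$. Apply this to $\sum c_i[\vartheta_i]$ and to $\sum c_i\partial_{v_i}[\vartheta_i]$, and test against disjoint bumps of radius $\asymp r$. Since $2\tau-p=3$, we obtain
$$\Big\|\sum_ic_i\sigma(x^T\vartheta_i)\Big\|^2\gtrsim r^3|c|^2,\qquad\Big\|\sum_ic_i\,x^Tv_i\,\mathbb 1_{x^T\vartheta_i\ge0}\Big\|^2\gtrsim r|c|^2.$$
Discarding the other neurons only decreases the kernels. Thus $H$ has $\gtrsim r^{-a}$ eigenvalues of size $\gtrsim r^b$, and $K$ has as many of size $\gtrsim r^{b-2}$.

*Part 2.* Use the notation of Section 5.3, and let $G_\Sigma\beta=(G\nu_{0,\beta})|_\Sigma$. By (F2), $G_\Sigma$ is an elliptic pseudodifferential operator of order $-(k+3)$. It is self-adjoint, and it is injective by (F1). Hence
$$\mathcal L=(1-\Delta_\Sigma)G_\Sigma:C^\alpha\to C^{b-2}$$
is an isomorphism.

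Take $V=V_1-\gamma\Psi$, with $V_1$ and $\Psi$ smooth on $M$. On the tube, let $V_1=(G_\Sigma1)(x)$ and $\Psi=|v|^2$. Elsewhere let $\Psi>0$. Define
$$\mathcal D_uf=f\circ X_u-\operatorname{div}_\Sigma\big((\nabla_xf)\circ X_u\big),\qquad\mathcal L_u\beta=\mathcal D_uG\nu_{u,\beta}.$$
For $\nu=\nu_{u,\beta}$, the equations $(\nabla_vF^\circ)\circ X_u=0$ and $\mathcal D_uF^\circ=0$ read
$$u=\tfrac1{2\gamma}\nabla_v(\varphi-G\nu_{u,\beta})\circ X_u,\qquad\beta=1+\mathcal L^{-1}\big[\mathcal D_u\varphi-\gamma|u|^2-(\mathcal L_u-\mathcal L)\beta\big].$$
By Lemma 5.4, there is $C_3$ such that, for large $\gamma$ and small $\|\varphi\|_{C^b}$, the right-hand sides map
$$\{\|u\|_{C^{b-1}}\le C_3/\gamma,\ \ \|\beta-1\|_{C^\alpha}\le1/2\}$$
into itself. This set is convex and compact for uniform convergence. The map is continuous on it, because images of a convergent sequence converge as distributions and stay in the compact set. Schauder's theorem gives a solution.

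Let $\Phi=F^\circ\circ X_u$. The first equation gives $\nabla\Phi=(\nabla_xF^\circ)\circ X_u$. The second then becomes $(1-\Delta_\Sigma)\Phi=0$, so $\Phi=0$.

The function $V_1+\varphi-G\nu$ is bounded in $C^2$ independently of $\gamma$. So for large $\gamma$, $F^\circ$ is strictly concave in $v$ on the tube and negative outside it. Hence $F^\circ\le0$. The last condition in (6.2) holds because $\Sigma$ spans $\mathbb R^d$, $u$ is small and $\beta\ge1/2$. The support of $\nu$ is the graph of $u$. ∎

## A Appendix: Supporting Results

**Proof of Lemma 5.1.** Let $R=\operatorname{dist}(y,\{\pm z\})$.

If $R\le Cr$, expand $g(\cdot,y)$ at $z$ to degree two. By (F2) its second derivatives are Lipschitz. The error is $O(r^3)$, and the error in the gradient is $O(r^2)$.

If $R>Cr$, expand to degree $p+3$. Derivatives of order $p+4$ are $O(R^{-p-1})$ on $I$. Both errors therefore gain a factor $(r/R)^{p+1}$.

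Integrate these polynomials against $\xi$. ∎

**Proof of Lemma 5.3.** By (F1), $P=G^{-1}$ is a classical symbol of order $2\tau$ in the square root of the Laplacian of $M$. It is therefore a classical pseudodifferential operator with principal symbol $c|\omega|^{2\tau}$, $c>0$ (Taylor, 1981, Ch. XII). We use the following standard consequences.

For $\psi\in C_c^\infty(\mathbb R^p)$, let $\psi_r=\psi(\exp_x^{-1}(\cdot)/r)$. Uniformly over bounded sets of $\psi$,
$$|P\psi_r(y)|\lesssim r^{-2\tau}\big(1+\operatorname{dist}(x,y)/r\big)^{-p-2\tau},\qquad|\langle\varphi,P\psi_r\rangle|\lesssim\|\varphi\|_{C^b}\,r^{b-3}.\tag{A.1}$$
The second bound holds because $P\varphi$ lies in the Hölder–Zygmund space of negative order $b-2\tau$. As $r\to0$, $r^{2\tau}P\psi_r(\exp_xrz)\to c\Lambda\psi(z)$, where $\Lambda=(-\Delta)^\tau$ on $\mathbb R^p$.

Let $\Pi_i$ be a smooth Littlewood–Paley decomposition on $M$. For every $N$, derivatives of total order $l$ of the kernels of $\Pi_{\le i}$ and $\Pi_iG$ are bounded respectively by
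$$C2^{i(p+l)}(1+2^i\operatorname{dist})^{-N}\qquad\text{and}\qquad C2^{i(l-3)}(1+2^i\operatorname{dist})^{-N}.\tag{A.2}$$
Also $|\nabla^l\Pi_i\varphi|\lesssim2^{i(l-b)}\|\varphi\|_{C^b}$.

Put $E=\max|e|/\delta^b$ and $E'=E+\sqrt\eta$. We first prove the conclusions with $E'$ in place of $\sqrt\eta$, uniformly in small $\kappa$. We then show that $E\lesssim\sqrt\eta$.

*Step 1: weights.* Let $\chi$ be a bump that equals one on $B(\theta_j,\delta_j/10)$ and is supported in $B(\theta_j,\delta_j/4)$. Then $a_j-\alpha_j=\langle e-\varphi,P\chi\rangle$. We have $|e(y)|\le E(\delta_j+\operatorname{dist}(y,\theta_j))^b$ and $b<2\tau$. So (A.1) gives $|a_j-\alpha_j|\lesssim E'a_j$.

*Step 2: derivatives.* Fix $x$. Put $r=\delta(x)$ and $d_j=1+\operatorname{dist}(x,\theta_j)/r$, so that $\delta_j\le rd_j$. On $B(\theta_j,\delta_j/2)$ we have $1+\operatorname{dist}(x,\cdot)/r\asymp d_j$. By (5.2) and (5.3),
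$$\sum_ja_jd_j^{-p-1}\lesssim r^{b-3}.$$

Choose $i_0$ with $2^{-i_0}\asymp r$. By (A.2), $|\nabla^l\Pi_{\le i_0}e(x)|\lesssim Er^{b-l}$. The frequencies $i>i_0$ of $\varphi$ contribute $O(\eta r^{b-l})$.

For the remaining term, write the measure as
$$\sum_j(a_j-\alpha_j)[\theta_j']+\sum_ja_j\big([\theta_j]-[\theta_j']\big).$$
In (A.2), the $j$th difference gains a factor $\min(1,2^i\eta\delta_j)\le(\eta\,2^ird_j)^{1/2}$. With Step 1, frequency $i>i_0$ contributes at most
$$CE'\,2^{i(l-3)}(2^ir)^{1/2}r^{b-3}.$$
This is summable for $l\le2$. Hence $|\nabla^le|\lesssim E'\delta^{b-l}$.

*Step 3: rescaling.* Suppose that $E\lesssim\sqrt\eta$ fails for arbitrarily small $\kappa$. Then there are examples with $\kappa\to0$ and $E/\sqrt\eta\to\infty$. Let $x$ attain the maximum defining $E$, put $r=\delta(x)$, and consider the functions
$$z\mapsto e(\exp_xrz)/(Er^b).$$
They are bounded by $(1+\kappa|z|)^b$. By Step 2 they are locally uniformly Lipschitz. A subsequence converges locally uniformly to a function $u$ with $|u|\le1$ and $|u(0)|=1$.

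Along a further subsequence, the rescaled points $\theta_j'$ converge to a uniformly separated set $\Gamma\subset\mathbb R^p$ that meets every ball of radius $3$. Since $\eta/E\to0$, $u$ vanishes on $\Gamma$.

Pair the definition of $e$ with $P\psi_r$ and divide by $Er^{b-3}$. The contributions of $\varphi$ and of the differences $[\theta_j]-[\theta_j']$ are $O(\eta/E)$. Step 1, (A.1) and dominated convergence give, along a subsequence,
$$\Lambda u=\sum_{z\in\Gamma}\beta_z[z],\qquad\sup_z|\beta_z|<\infty.$$

*Step 4: the limit vanishes.* Write $\mathsf H^t$ for the Sobolev space on $\mathbb R^p$. Let $m(z)=(1+|z|^2/R^2)^N$ with $N=\lfloor p/4\rfloor+1$. Then $v=u/m$ is in $L^2$.

The polynomial $m$ has degree less than $2\tau$. So the Leibniz formula
$$\Lambda(mv)=\sum_{|\gamma|\le2N}\frac{(-i\partial)^\gamma m}{\gamma!}\,\Lambda^{(\gamma)}v$$
is exact, where $\Lambda^{(\gamma)}$ has the continuous symbol $\partial^\gamma|\omega|^{2\tau}$. It extends from Schwartz functions to $v\in L^2$, because $m\Lambda\psi\in L^2$ for every test function $\psi$.

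For $\gamma\ne0$, the function $\partial^\gamma m/m$ and all its derivatives are $O(1/R)$. Hence
$$\Lambda v=\sum_{z\in\Gamma}\frac{\beta_z}{m(z)}[z]+\mathcal Ev,\qquad\|\mathcal E\|_{\mathsf H^t\to\mathsf H^{t-2\tau+1}}\le C_t/R.$$
The sum lies in $\mathsf H^{-\tau}$, since its coefficients are square summable and $\tau>p/2$. Gaining one derivative at a time gives $v\in\mathsf H^\tau$. Pairing with $v$, which vanishes on $\Gamma$, yields
$$\langle\Lambda v,v\rangle\le\frac CR\|v\|_{\mathsf H^\tau}^2.$$

On each unit cube, $|v|$ is bounded by a constant times the supremum of $|\nabla v|$ on a fixed enlargement of the cube. Since $\tau-1>p/2$, Sobolev embedding gives
$$\|v\|_2^2\le C\|\nabla v\|^2_{\mathsf H^{\tau-1}}\le\tfrac12\|v\|_2^2+C'\langle\Lambda v,v\rangle.$$
So $\|v\|^2_{\mathsf H^\tau}\lesssim\langle\Lambda v,v\rangle$, with a constant independent of $R$. For large $R$ this forces $v=0$, which contradicts $|u(0)|=1$. ∎

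**Proof of Lemma 5.4.** Write $X=X_u$. By the chain rule, it suffices to bound $(\nabla^lG\nu_{u,\beta})\circ X$ in $C^{k+1+\alpha}$ for $l\le2$. Smooth parts of the kernel are harmless, so we work in local coordinates near the diagonal.

Write $X(x)-X(y)=A(x,y)(x-y)$, where $A(x,y)=\int_0^1DX(x+t(y-x))\,dt$. This matrix is uniformly injective. By (F2), the singular part of the kernel is a finite sum of terms
$$\Omega\big(m(x,y),\,x-y\big),\qquad m=\big(X(x),X(y),A(x,y)\big).$$
Here $\Omega(m,z)$ is smooth for $z\neq0$, and homogeneous in $z$ of integer degree at least one. Each entry of $m$ has the form
$$\int\psi(x+t(y-x))\,\pi(dt),\tag{A.3}$$
with $\psi\in C^{k+1+\alpha}$ and $\pi$ a finite measure on $[0,1]$.

Differentiate the integral $k+1$ times in $x$. The result has two kinds of terms. The first is a smooth function of $m(x,x)$ times $\beta(x)$, which is in $C^\alpha$. The second consists of integrals of the same form as before, with degree at least $-k$. In these, $m$ is enlarged to include its derivatives and $\beta(y)$, so its entries have the form (A.3) with $\psi\in C^\alpha$. A term of degree $-k$ is a $z$-derivative of a homogeneous function. It has mean zero on spheres and is taken as a principal value.

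Put $z=x-y$, and expand $\Omega$ in $m$ to first order about $m(x,x)$.

- The constant term integrates to a smooth function of $m(x,x)$.
- The linear terms are averages over $t$ of truncated integrals $\int\partial_m\Omega(m(x,x),z)\,[\psi(x-tz)-\psi(x)]\,dz$. With the first argument frozen, these are bounded on $C^\alpha$ uniformly in $t$, by the classical Hölder estimate for singular integrals. They are Lipschitz in the frozen argument, so substituting $m(x,x)$ preserves $C^\alpha$.
- The remainder is quadratic in $m(x,x-z)-m(x,x)$. This difference is $O(|z|^\alpha)$ and is bounded in $C^\alpha$ as a function of $x$. So the remainder has $C^\alpha$ norm $O(|z|^{\alpha-k})$ in $x$, which is integrable in $z$.

This proves boundedness. The derivative of the operator along the segment from $0$ to $u$ has the same form, with one extra factor that is linear in $u$. The same estimate therefore gives the bound $O(\|u\|_{C^{b-1}})$. ∎
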